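# Minimax Rates for Distributed Optimization over Block-Cyclic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning in which $N$ clients with non-i.i.d. data pass cyclically through $M$ data blocks, and one predictor per block must compete with the best single model. For smooth, strongly convex losses, Ding et al. (2020) obtained error $O(1/\sqrt{NT})$ from $T$ samples per client and at least $(NT)^{3/4}$ communication rounds. We give an algorithm, multi-model accelerated SGD (MM-ASGD), that reaches error $O(1/(NT))$ with logarithmically many rounds, even when there are only two cycles. With condition number $\kappa$ and $E$ rounds per visit to a block, its optimization error decays exponentially on the time scale $\operatorname{median}\{\sqrt\kappa,\ \kappa/E,\ \sqrt{M\kappa}\}$. A lower bound for randomized first-order algorithms shows that both this time scale and the statistical error are optimal. A second algorithm, multi-chain accelerated SGD (MC-ASGD), also approaches the optimum of every block, with statistical error $O(M\log(2M)/(NT))$. We show that this logarithm is necessary when both guarantees are required.

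## 1. Introduction

In federated learning (FL), a server trains a model by exchanging updates with clients that keep their own data (McMahan et al., 2017). Clients draw from different distributions, and the available data change with the time of day. The *block-cyclic* model captures both effects. Training consists of $C$ cycles, and each cycle visits $M$ blocks in order, for $E$ communication rounds each. When a cycle is a day, $C$ is small even if the number of rounds $R=CME$ is large.

Eichner et al. (2019) showed that a small $C$ obstructs the training of a single model. They proposed returning one predictor per block, and proved that the average loss is then within $O(1/\sqrt T)$ of the best single model. Ding et al. (2020) extended this guarantee to $N$ clients. Their MM-PSGD has error $O(1/\sqrt{NT})$, and their MC-PSGD also comes within $O(\sqrt{M/(NT)})$ of each block's optimum.

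Two difficulties arise in seeking the optimal rate. (1) **Changing objectives:** the usual analysis of acceleration tracks the loss of one iterate, and this loss can jump when the block changes. (2) **Unequal weights:** fast rates for strongly convex losses favor late rounds, whereas the error criterion weights all blocks equally. **MM-ASGD** addresses the first by coupling one shared model to $M$ block predictors and computing gradients between the shared model and the current predictor. It addresses the second with weights that first grow and are then equalized across blocks.

Our contributions are as follows. (1) For $C\ge2$, MM-ASGD has error of order

$$
\frac{\chi LB^2}{R^2}\exp\!\Big(-\Theta\Big(\frac{R}{\sqrt{\chi\kappa}}\Big)\Big)+\min\Big\{\frac{\sigma^2}{\mu NT},\frac{\sigma B}{\sqrt{NT}}\Big\},\qquad \chi=\min\Big\{M,\max\Big\{1,\frac{\kappa}{E^2}\Big\}\Big\}.
$$

Here $L$, $\mu$, $B$ and $\sigma^2$ are the smoothness, strong convexity, radius and variance parameters, and $\kappa=L/\mu$. No bound on gradients or heterogeneity is needed. (2) We prove a lower bound of the same form for $N\ge2$ and $\kappa\ge16$, allowing any amount of local computation. Up to universal constants, the cost of the cyclic order is therefore to replace $L$ by $\chi L$. (3) **MC-ASGD** adds a guarantee for every block, at a logarithmic statistical price that we show to be unavoidable.

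## 2. Preliminaries

Let $m(r)$ be the block of round $r\in\{1,\dots,R\}$. In that round, client $i$ draws $I$ samples from $\mathcal D^i_{m(r)}$, and all samples are independent. Each client thus draws $K=EI$ samples per visit and $T=RI$ in total. Define

$$
F_m^i(x)=\mathbb E_{\xi\sim\mathcal D_m^i}f(x,\xi),\qquad F_m=\frac1N\sum_{i=1}^NF_m^i,\qquad F=\frac1M\sum_{m=1}^MF_m .
$$

As in Ding et al., unequal client weights can be absorbed by rescaling the losses. Each $f(\cdot,\xi)$ is continuously differentiable on $\mathbb R^d$.

**Assumption 1 (Strong Convexity).** Every $F_m^i$ is $\mu$-strongly convex. We allow $\mu=0$.

**Assumption 2 (Smoothness).** Every $\nabla F_m^i$ is $L$-Lipschitz, where $L>0$.

**Assumption 3 (Bounded Variance).** For $\xi\sim\mathcal D^i_m$, the vector $\nabla f(x,\xi)$ has mean $\nabla F^i_m(x)$, and $\mathbb E\|\nabla f(x,\xi)-\nabla F_m^i(x)\|^2\le\sigma^2$.

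**Assumption 4 (Bounded Model Parameters).** Models lie in $\mathcal X=\{x:\|x\|\le B\}$.

Let $x^*$ and $x_m^*$ minimize $F$ and $F_m$ over $\mathcal X$. The error of predictors $y_1,\dots,y_m,\dots,y_M\in\mathcal X$ is

$$
\mathrm{Err}=\frac1M\sum_{m=1}^M\mathbb E F_m(y_m)-F(x^*).
$$

With $\chi$ as above, we write

$$
\tau=\sqrt{\chi\kappa}=\begin{cases}\sqrt\kappa,&\kappa\le E^2,\\ \kappa/E,&E^2\le\kappa\le ME^2,\\ \sqrt{M\kappa},&\kappa\ge ME^2,\end{cases}\qquad
\mathcal S=\min\Big\{\frac{\sigma^2}{\mu NT},\frac{\sigma B}{\sqrt{NT}}\Big\}.
$$

For $\mu=0$, this means $\chi=M$, $\tau=\infty$ and $\mathcal S=\sigma B/\sqrt{NT}$. Each block has $n=CE$ rounds, and the average gradient of a round has variance at most $s^2=\sigma^2/(NI)$. The letter $c$ denotes a positive universal constant that may change between occurrences.

The table compares guarantees for $\mu>0$, omitting prefactors that depend on $L,\mu,B,\sigma$ or a gradient bound. Its middle three rows are direct applications of known results to this setting.

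| Method | Error | Conditions |
|---|---|---|
| MM-PSGD (Ding et al., 2020) | $1/\sqrt{NT}$ | $R\ge(NT)^{3/4}$, $K>CMN$, bounded gradients |
| Online gradient descent (Hazan et al., 2007), averaged by block | $(\log R)/R$ | bounded gradients |
| Accelerated minibatch SGD (Ghadimi & Lan, 2013; Woodworth et al., 2020), on each block separately | $e^{-R/(cM\sqrt\kappa)}+M/(NT)$ | none |
| The same method on $F$, one step per cycle | $e^{-R/(cME\sqrt\kappa)}+1/(NT)$ | none |
| **MM-ASGD** | $e^{-R/(c\tau)}+1/(NT)$ | $C\ge2$ |

Since $\tau\le\sqrt{M\kappa}$, MM-ASGD improves on separate training by a factor of at least $\sqrt M$ in the time scale and a factor $M$ in the statistical term.

Work on cyclic participation (Cho et al., 2023; Crawshaw & Liu, 2024) seeks a single model. The minimax results of Woodworth et al. (2020) and Novoselov et al. (2026) concern distributions that do not change over time. For changing objectives with a common minimizer and exact gradients, Rogozin et al. (2018) bound the error of Nesterov's method with a factor $\kappa$ lost per change. Their bound gives acceleration when $E\gtrsim\sqrt\kappa\log\kappa$. Unlike theirs, our method uses the schedule. It covers every $E$ and does not need a common minimizer.

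## 3. Algorithm Design

### 3.1 Multi-Model Accelerated SGD

MM-ASGD takes a *plan*, which consists of a number $\Gamma_0>0$ and deterministic weights $a_1,\dots,a_R\ge0$.

> **Algorithm 1 (MM-ASGD).**
> Set $z=0$, $\Gamma=\Gamma_0$, and $y_m=0$, $A_m=0$ for all $m$.
> For $r=1,\dots,R$, put $m=m(r)$ and $a=a_r$. If $a>0$:
> 1. The server broadcasts $x=(A_my_m+az)/(A_m+a)$.
> 2. Each client returns the mean of its $I$ sample gradients at $x$. Let $g$ be the mean of the replies.
> 3. $z\leftarrow\operatorname{Proj}_{\mathcal X}\big((\Gamma z+\mu a x-ag)/(\Gamma+\mu a)\big)$.
> 4. $y_m\leftarrow(A_my_m+az)/(A_m+a)$.
> 5. $A_m\leftarrow A_m+a$ and $\Gamma\leftarrow\Gamma+\mu a$.
>
> Return $y_1,\dots,y_M$.

A round uses as many gradients and messages as a round of MM-PSGD. For $M=1$, this is a standard form of accelerated stochastic approximation (Lan, 2012; Ghadimi & Lan, 2013; see also Cutkosky, 2019). Averaging by block is due to Eichner et al. (2019), and separate averaged query points for different components appear in the randomized finite-sum method of Lan & Zhou (2018).

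Let $\Gamma_r$ and $A_{m,r}$ denote the values after round $r$, and let $W=\sum_ra_r$. A plan is *balanced* if $A_{m,R}=W/M>0$ for every $m$. It is *admissible* if

$$
2La_r^2\le A_{m(r),r}\,\Gamma_{r-1}\quad\text{for all }r. \tag{1}
$$

A *ramp of slope $\beta$* gives weights $\beta,2\beta,3\beta,\dots$ to successive rounds of one block, which need not be adjacent in time. After its $j$-th round, that block has total weight at least $\beta j^2/2$. Since $\Gamma$ never decreases,

$$
\text{a ramp satisfies (1) whenever }4L\beta\le\Gamma\text{ at its start.} \tag{2}
$$

**Plan I.** Give each block one ramp of slope $1$ over all its $n$ rounds, and set $\Gamma_0=4L+s\sqrt{Mn^3}/B$.

**Plan II** (for $\mu>0$, $C\ge2$ and $R>438\tau$). Put

$$
n_1=\lfloor C/2\rfloor E,\qquad n_2=\lceil C/2\rceil E,\qquad w=\lceil72\tau\rceil,\qquad H=\lfloor Mn_1/(2w)\rfloor .
$$

Let $h_k=2^{k-H}$ for $0\le k\le H$ and $h_k=k-H+1$ for $H\le k\le2H$. Set $\Gamma_0=\mu h_0^2$.

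- *Growth.* Split the first $2Hw$ rounds into $2H$ windows of length $w$. In window $k$, give each block a new ramp over its rounds in that window. These ramps share a slope $\beta_k$, chosen so that the window has total weight $h_k^2-h_{k-1}^2$. The other rounds of the first $\lfloor C/2\rfloor$ cycles get weight zero.
- *Equalization.* Let $\bar A_m$ be the weight that block $m$ has received so far, and let $\bar A=\max_m\bar A_m$. Give block $m$ a ramp of slope $2(\bar A-\bar A_m)/(n_2(n_2+1))$ over its last $n_2$ rounds.

Following geometric weights by polynomial ones is a known way to avoid logarithms for stationary data (Stich, 2019). The ramps and the equalization adapt it to the cyclic order.

### 3.2 Multi-Chain Accelerated SGD

Like Eichner et al. and Ding et al., we obtain per-block guarantees by also training each block separately. Our selection rule keeps the shared-chain predictor unless a median-of-means test (Nemirovsky & Yudin, 1983) clearly favors the separate one.

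> **Algorithm 2 (MC-ASGD).**
> Put $J=2\lceil\log_2M\rceil+1$, $C_v=\lfloor C/3\rfloor$, $n_v=\lfloor C_vK/J\rfloor$ and $V=16\sigma^2/(\mu Nn_v)$.
> 1. During the first $C-C_v$ cycles, run MM-ASGD to obtain $y_1,\dots,y_M$. Also run it on each block alone to obtain $y'_1,\dots,y'_M$. Use the plans of Theorem 1(b).
> 2. From the samples of block $m$ in the last $C_v$ cycles, form $J$ disjoint groups, each with $n_v$ samples per client. Let $\hat D_m$ be the median of the group means of $f(y_m,\xi)-f(y'_m,\xi)$.
> 3. Return $u_m=y_m'$ if $\hat D_m>\frac\mu{16}\|y_m-y'_m\|^2+4V$, and $u_m=y_m$ otherwise.

## 4. Convergence Analysis

### 4.1 Convergence of Multi-Model Accelerated SGD

**Theorem 1.** *Under Assumptions 1–4, MM-ASGD has each of the following guarantees, with an explicit plan that depends only on the problem parameters.*

*(a) For every $C\ge1$ and $\mu\ge0$,*
$$\mathrm{Err}\le\frac{4MLB^2}{R^2}+\frac{2\sigma B}{\sqrt{NT}}.$$

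*(b) For every $C\ge2$ and $\mu\ge0$,*
$$\mathrm{Err}\le c\Big(\frac{\chi LB^2}{R^2}e^{-R/(c\tau)}+\mathcal S\Big).$$

*(c) For $C=1$ and $\mu>0$,*
$$\mathrm{Err}\le c\Big(\frac{MLB^2}{R^2}e^{-E/(c\sqrt\kappa)}+\frac{\sigma^2\log(2M)}{\mu NT}\Big).$$

Since $M\le R$, part (a) already recovers the rate of Ding et al. under their conditions. For $\mu,\sigma>0$, part (b) gives error $O(\sigma^2/(\mu NT))$ once $R\ge c\tau\log(2+\mu^2B^2NT/\sigma^2)$.

**Proof of Theorem 1.** We use four lemmas, proved in Appendix A.

**Lemma 1 (Bounding the error of a plan).** *Every admissible balanced plan satisfies*
$$\mathrm{Err}\le\frac1W\Big(\frac{\Gamma_0B^2}2+s^2\sum_{r=1}^R\frac{a_r^2}{\Gamma_{r-1}}\Big).$$

**Lemma 2 (Counting rounds in a window).** *The function $\ell(t)=\min\{t,\max\{E,t/M\}\}$ is nondecreasing and satisfies $\ell(2t)\le2\ell(t)$. For $\mu>0$, we have $\tau\ell(\tau)=\kappa$. If block $m$ occurs $\nu_m$ times among $w$ consecutive rounds, for any integer $w\ge1$, then*
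$$\max_m\nu_m\le2\ell(w),\qquad \sum_m\nu_m^2\ge w\ell(w)/3 .$$

**Lemma 3 (Bounding the weights of Plan II).** *Plan II is admissible and balanced, and*
$$\Gamma_0\le\mu W,\qquad\frac{\Gamma_0}W\le\frac{c\chi L}{R^2}e^{-R/(c\tau)},\qquad\frac{a_r^2}{\Gamma_{r-1}}\le\frac{cW}{\mu R^2}\quad\text{for all }r.$$

**Lemma 4 (A plan for one cycle).** *For $C=1$ and $\mu>0$, there is an admissible balanced plan with*
$$\frac{\Gamma_0}W\le\frac{cML}{R^2}e^{-E/(c\sqrt\kappa)},\qquad\frac1W\sum_r\frac{a_r^2}{\Gamma_{r-1}}\le\frac{c\log(2M)}{\mu R}.$$

*Part (a).* Plan I is balanced, and it is admissible by (2). It has $W\ge Mn^2/2$ and $\sum_ra_r^2\le nW$. Lemma 1 gives

$$
\mathrm{Err}\le\frac{\Gamma_0B^2}{Mn^2}+\frac{s^2n}{\Gamma_0}\le\frac{4LB^2}{Mn^2}+\frac{2sB}{\sqrt{Mn}} .
$$

Now substitute $Mn=R$ and $s^2/R=\sigma^2/(NT)$.

*Part (b).* For $\mu=0$, use (a). For $\mu>0$, the inequalities $\tau\ge\min\{\sqrt{M\kappa},\kappa/E\}$ and $ME\le R$ imply

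$$
M\kappa\le\tau\max\{R,\tau\}. \tag{3}
$$

There are three cases.

- If $R\le438\tau$, use Plan I. By (3), $M\le438\chi$. Also $2\sigma B/\sqrt{NT}\le\mu B^2+2\mathcal S$ and $\mu=\chi L/\tau^2\le438^2\chi L/R^2$. As $R/\tau$ is bounded, (a) implies (b).
- If $R>438\tau$ and $\sigma/\sqrt{NT}\ge\mu B$, use Plan I again. By (3), $MLB^2/R^2\le\mu B^2\le\sigma B/\sqrt{NT}=\mathcal S$. Hence (a) gives $\mathrm{Err}\le6\mathcal S$.
- Otherwise $R>438\tau$ and $\mathcal S=s^2/(\mu R)$. Use Plan II and combine Lemmas 1 and 3.

*Part (c).* Combine Lemmas 1 and 4. ∎

### 4.2 Convergence of Multi-Chain Accelerated SGD

**Theorem 2.** *Let Assumptions 1–4 hold with $\mu>0$, $C\ge3$ and $K\ge2\lceil\log_2M\rceil+1$. The predictors of MC-ASGD satisfy*
$$\mathrm{Err}\le c\Big(\frac{\chi LB^2}{R^2}e^{-R/(c\tau)}+\frac{\sigma^2}{\mu NT}\Big),$$
*and, for every block $m$,*
$$\mathbb EF_m(u_m)-F_m(x_m^*)\le c\Big(\frac{M^2LB^2}{R^2}e^{-R/(cM\sqrt\kappa)}+\frac{M\sigma^2\log(2M)}{\mu NT}\Big).$$

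The proof is in Appendix B. The condition on $K$ is weaker than the condition $K>CMN$ of Ding et al.

### 4.3 Optimality of the Rates

A *first-order algorithm* knows the problem parameters and may be randomized. In each round, each client evaluates $f(\cdot,\xi)$ and $\nabla f(\cdot,\xi)$ on that round's samples, at adaptively chosen points of $\mathcal X$. The number of evaluations may have any finite bound that does not depend on $d$. After the round, all replies may be shared and stored, but the samples can no longer be queried. Both of our algorithms are of this kind.

**Theorem 3.** *Let $N\ge2$, $C\ge1$ and $L\ge16\mu\ge0$. In every sufficiently large dimension, each first-order algorithm has an instance satisfying Assumptions 1–4 on which*
$$\mathrm{Err}\ge\frac1c\Big(\frac{\chi LB^2}{R^2}e^{-cR/\tau}+\mathcal S\Big).$$

Lower bounds for a single output, such as those of Eichner et al., do not imply this theorem: when blocks have different minimizers, $\mathrm{Err}$ can be negative. Our instance gives all blocks the same minimizer, and no round reveals more than one new coordinate of it.

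**Proof of Theorem 3.** The following lemmas are proved in Appendix C.

**Lemma 5 (Cost of communication).** *If $N\ge2$ and $16\le\kappa<\infty$, then in every sufficiently large dimension each first-order algorithm has a noiseless instance with $\mathrm{Err}\ge\frac18\mu B^2e^{-1400R/\tau}$.*

**Lemma 6 (Cost of sampling).** *Each first-order algorithm has an instance with $\mathrm{Err}\ge\mathcal S/32$.*

Let $\kappa'=16R^2/M\ge16$. If $\kappa\le\kappa'$, then $\tau^2\le M\kappa\le16R^2$, so $\mu\ge\chi L/(16R^2)$. Lemma 5 then gives the first term.

If $\kappa>\kappa'$, apply Lemma 5 with $\mu'=L/\kappa'>\mu$. The resulting instance is also $\mu$-strongly convex. Its time scale satisfies $\tau'\ge\min\{\sqrt{M\kappa'},\kappa'/E\}\ge4R$. Hence $\mathrm{Err}\ge e^{-350}MLB^2/(128R^2)$, which gives the first term because $M\ge\chi$.

Finally, take the worse of this instance and that of Lemma 6. ∎

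The logarithm in Theorem 2 is also necessary. The next statement is proved in Appendix D.

**Proposition 1.** *Let $\mu,\sigma,c_0>0$, $\sqrt M\ln M\ge16c_0$ and $M\sigma^2\ln M\le2\mu^2B^2NT$. Suppose that an algorithm has $\mathrm{Err}\le c_0\sigma^2/(\mu NT)$ on all one-dimensional instances. Then on some such instance, one of its predictors $u_m$ satisfies*
$$\mathbb EF_m(u_m)-F_m(x_m^*)\ge\frac{M\sigma^2\ln M}{16\mu NT}.$$

## 5. Conclusion

For $N\ge2$, $C\ge2$ and $\kappa\ge16$, we determined the minimax error over block-cyclic data, up to universal constants in the prefactor and the exponent. For $\mu=0$, the bounds also match when $C=1$. The cyclic order leaves the statistical error unchanged and multiplies the effective smoothness by $\chi$. In particular, it costs nothing in the rate once each visit lasts $\sqrt\kappa$ rounds. The strongly convex case with one cycle remains open, since Theorem 1(c) does not match Theorem 3. We have not optimized the constants or evaluated the algorithms experimentally.

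## A. Proofs of the Lemmas in Theorem 1

**Proof of Lemma 1.** Consider the potential

$$
\Phi=\sum_{m}A_m\big(F_m(y_m)-F_m(x^*)\big)+\frac\Gamma2\|z-x^*\|^2 .
$$

Its individual terms may be negative. Fix a round with block $m$ and weight $a>0$. Write $A=A_m$ and $y=y_m$, and mark updated quantities by $+$. Let

$$
\lambda(v)=F_m(x)+\langle\nabla F_m(x),v-x\rangle,\qquad\zeta=g-\nabla F_m(x).
$$

We have $y^+-x=\frac a{A^+}(z^+-z)$. Smoothness, convexity and (1) give

$$
\begin{aligned}
A^+F_m(y^+)&\le A\lambda(y)+a\lambda(z^+)+\frac{La^2}{2A^+}\|z^+-z\|^2\\
&\le AF_m(y)+a\lambda(z^+)+\frac\Gamma4\|z^+-z\|^2 .
\end{aligned} \tag{4}
$$

The point $z^+$ minimizes the $\Gamma^+$-strongly convex function $a\langle g,v\rangle+\frac{\mu a}2\|v-x\|^2+\frac\Gamma2\|v-z\|^2$ over $v\in\mathcal X$. Comparing with $x^*$ and dropping a nonpositive term yields

$$
a\langle g,z^+-x^*\rangle\le\frac{\mu a}2\|x^*-x\|^2+\frac\Gamma2\|z-x^*\|^2-\frac{\Gamma^+}2\|z^+-x^*\|^2-\frac\Gamma2\|z^+-z\|^2 . \tag{5}
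$$

Moreover, $\lambda(z^+)=\lambda(x^*)+\langle g-\zeta,z^+-x^*\rangle$ and $\lambda(x^*)+\frac\mu2\|x^*-x\|^2\le F_m(x^*)$. Substitute these facts and (5) into (4). The terms of the other blocks do not change, so

$$
\Phi^+-\Phi\le-\frac\Gamma4\|z^+-z\|^2-a\langle\zeta,z^+-x^*\rangle\le\frac{a^2\|\zeta\|^2}\Gamma-a\langle\zeta,z-x^*\rangle .
$$

Given the past, $\zeta$ has mean zero and second moment at most $s^2$. Summing over rounds gives

$$
\mathbb E\Phi_R\le\frac{\Gamma_0B^2}2+s^2\sum_r\frac{a_r^2}{\Gamma_{r-1}}.
$$

Balance gives $\mathbb E\Phi_R\ge W\cdot\mathrm{Err}$. ∎

**Proof of Lemma 2.** The first two properties follow from the definition of $\ell$. In the three cases defining $\tau$, the value $\ell(\tau)$ is $\tau$, $E$ and $\tau/M$, respectively. Hence $\tau\ell(\tau)=\kappa$.

Any $ME$ consecutive rounds contain $E$ rounds of each block. Therefore $\nu_m\le\min\{w,E+w/M\}\le2\ell(w)$. The number of blocks present in the window is at most

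$$
\min\{M,w/E+2\}\le3\max\{1,\min\{M,w/E\}\}=3w/\ell(w).
$$

Since $\sum_m\nu_m=w$, the Cauchy–Schwarz inequality gives the last claim. ∎

**Proof of Lemma 3.** We have $w\le73\tau$ and $Mn_1\ge R/3>2w$. Thus $H\ge1$, and $\bar h:=h_{2H}=H+1\ge R/(6w)$. The definition of $h_k$ gives

$$
\Delta_k:=h_k^2-h_{k-1}^2\le3h_{k-1}\min\{h_{k-1},1\}.
$$

*Growth.* Window $k$ starts with $\Gamma=\mu h_{k-1}^2$. Its slope is $\beta_k=\Delta_k/Q_k$, where Lemma 2 gives

$$
Q_k=\sum_m\frac{\nu_m(\nu_m+1)}2\ge\frac{w\ell(w)}6\ge12\kappa .
$$

Hence $4L\beta_k\le\mu h_{k-1}^2$, and (2) applies. Every weight in the window is at most $2\ell(w)\beta_k\le36h_{k-1}/w$.

*Equalization.* This phase starts with $\Gamma=\mu\bar h^2$. During growth, the $j$-th round of a block has position at most $j$ in its ramp, so its weight is at most $j\mu\bar h^2/(4L)$. Consequently,

$$
\bar A\le\frac{\mu\bar h^2}{4L}\cdot\frac{n_1(n_1+1)}2\qquad\text{and}\qquad\bar A\le\frac{36n_1\bar h}w .
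$$

Since $n_2\ge n_1$, the first inequality bounds every equalization slope by $\mu\bar h^2/(4L)$, and (2) applies again. The second bounds every equalization weight by $2\bar A/(n_2+1)\le72\bar h/w$. Every block ends with weight $\bar A$, so the plan is balanced.

*Estimates.* In both phases, $a_r^2/\Gamma_{r-1}\le72^2/(\mu w^2)$. Also

$$
W\ge\bar h^2-h_0^2\ge\bar h^2/2\ge R^2/(72w^2).
$$

This gives $a_r^2/\Gamma_{r-1}\le72^3W/(\mu R^2)$ and $\Gamma_0\le\mu\le\mu W$. Finally,

$$
\frac{\Gamma_0}{W}\le\frac{72\mu w^2\,4^{-H}}{R^2},
$$

where $\mu w^2\le73^2\chi L$ and $H\ge R/(438\tau)-1$. ∎

**Proof of Lemma 4.** First choose a plan $(\Gamma_0;a'_1,\dots,a'_E)$ for a single block. Write $A=\sum_ja'_j$ and $\Gamma'_j=\Gamma_0+\mu\sum_{l\le j}a'_l$.

If $E>438\sqrt\kappa$, take Plan II for one block with $E$ cycles of one round each. For that problem $\chi=1$, and Lemma 3 gives $\Gamma'_j\le2\mu A$. Otherwise take $a'_j=j$ and $\Gamma_0=4L+\mu A$. In both cases the plan is admissible, and

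$$
\frac{\Gamma_0}A\le\frac{cL}{E^2}e^{-E/(c\sqrt\kappa)},\qquad\frac{(a_j')^2}{\min\{\Gamma'_{j-1},\mu A\}}\le\frac{cA}{\mu E^2}.
$$

In the first case these bounds follow from Lemma 3. In the second they follow from $A\ge E^2/2$ and $\mu\le438^2L/E^2$.

Now use these weights in every block. The resulting plan is balanced, with $W=MA$. Before the $j$-th round of block $m$,

$$
\Gamma=\Gamma'_{j-1}+(m-1)\mu A\ge m\min\{\Gamma'_{j-1},\mu A\}.
$$

The equality shows that the plan remains admissible. The inequality gives

$$
\frac1W\sum_r\frac{a_r^2}{\Gamma_{r-1}}\le\frac c{\mu ME}\sum_{m=1}^M\frac1m.
$$

Both claims follow from $R=ME$. ∎

## B. Proof of Theorem 2

**Lemma 7 (Bounding the cost of selection).** *Condition on the training cycles, and let $\varepsilon=F_m(y'_m)-F_m(x_m^*)$. Then*
$$\mathbb EF_m(u_m)\le F_m(y_m)+V/M^2,\qquad\mathbb EF_m(u_m)-F_m(x_m^*)\le3\varepsilon+16V .$$

**Proof.** We may assume $y_m\ne y_m'$. Put

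$$
D=F_m(y_m)-F_m(y_m'),\qquad\Lambda=\mu\|y_m-y'_m\|^2,\qquad\omega=\Lambda/16+4V\ge\sqrt{V\Lambda}.
$$

Write $f(y_m,\xi)-f(y_m',\xi)$ as the integral of the gradient along the segment joining the two points. Jensen's inequality and Assumption 3 bound its variance by $\sigma^2\|y_m-y_m'\|^2$. Each group mean therefore has expectation $D$ and variance at most $V\Lambda/16$.

If the median deviates from $D$ by at least $t$, then so do at least $(J+1)/2$ of the independent group means. For $t\ge\omega$, Chebyshev's inequality and a union bound give

$$
\Pr(|\hat D_m-D|\ge t)\le2^J\Big(\frac{V\Lambda}{16t^2}\Big)^{(J+1)/2}\le\frac{V\Lambda}{4M^2t^2}. \tag{6}
$$

The first claim is immediate if $D\ge0$. If $D<0$, then (6) gives

$$
\mathbb EF_m(u_m)-F_m(y_m)=|D|\Pr(\hat D_m>\omega)\le\frac{|D|V\Lambda}{4M^2(\omega+|D|)^2}\le\frac{V\Lambda}{16M^2\omega}\le\frac V{M^2}.
$$

For the second claim, we have

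$$
\mathbb EF_m(u_m)-F_m(x_m^*)=\varepsilon+D\Pr(\hat D_m\le\omega).
$$

Strong convexity gives $\frac\mu2\|y_m-x_m^*\|^2\le D+\varepsilon$ and $\frac\mu2\|y'_m-x_m^*\|^2\le\varepsilon$. Hence $\Lambda\le4(D+2\varepsilon)$. If $D\le2\omega$, it follows that $D\le D/2+\varepsilon+8V$, so $D\le2\varepsilon+16V$. If $D>2\omega$, then (6) with $t=D/2$ gives $D\Pr(\hat D_m\le\omega)\le V\Lambda/D\le8V$. ∎

**Proof of Theorem 2.** Training uses $C-C_v\ge2C/3\ge2$ cycles. Theorem 1(b) therefore applies to the shared chain, with at least $2R/3$ rounds. It also applies to each separate chain, with one block and at least $2R/(3M)$ rounds.

Since $C_v\ge C/5$ and $K\ge J$, we have $n_v\ge CK/(10J)$. Using $J\le2M$,

$$
V\le\frac{160JM\sigma^2}{\mu NT},\qquad\frac V{M^2}\le\frac{320\sigma^2}{\mu NT}.
$$

Take expectations in Lemma 7 and substitute these bounds. ∎

## C. Proofs of the Lemmas in Theorem 3

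**Proof of Lemma 5.** We divide the links of a chain between two groups of clients, as in Arjevani & Shamir (2015). We hide its directions by a random rotation and flat regions, as in Woodworth & Srebro (2016). The additional step is to build a different chain for each block, matched to the schedule, so that all the chains have the same minimizer.

*Step 1: the minimizer.* Let $e_1,\dots,e_{R+1}$ be a uniformly random orthonormal frame in $\mathbb R^d$. Put $\delta=1400/\tau$ and $q=1/(1+\delta)$. Define

$$
P_j=B^2q^j\quad(0\le j\le R),\qquad P_{R+1}=0,\qquad\pi_j=P_{j-1}-P_j,\qquad x^\circ=\sum_{j=1}^{R+1}\sqrt{\pi_j}\,e_j .
$$

Then $\|x^\circ\|=B$, and $\pi_j=\delta P_j$ for $j\le R$.

*Step 2: the links of a block.* Fix a block $m$ with rounds $p_1<\dots<p_n$. Put $p_0=0$, $p_{n+1}=R+1$ and $Z=8\ell(\tau)=8\kappa/\tau$.

By Lemma 2, any $\lceil\tau\rceil$ consecutive rounds contain at most $4\ell(\tau)$ rounds of this block. Also $q^{\lceil\tau\rceil}\le1/(1+\delta\tau)\le1/2$. Summing over successive windows gives $\sum_{l=k}^nP_{p_l}\le ZP_{p_k}$. Thus, for $1\le k\le n$,

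$$
\phi_k:=2P_{p_k}+\frac1Z\sum_{l=k}^nP_{p_l}\le3P_{p_k}.
$$

Let $b_k=\phi_ke_{p_k}/\sqrt{\pi_{p_k}}$, so that $\|b_k\|^2\le9P_{p_k}/\delta$. Set $b_0=b_{n+1}=0$ and $\phi_{n+1}=0$. For $0\le k\le n$, define

$$
v_k=b_k-b_{k+1}-\sum_{p_k<j\le p_{k+1}}\sqrt{\pi_j}\,e_j .
$$

The vector $v_k$ involves only the $e_j$ with $p_k\le j\le p_{k+1}$, and $\sum_{k=0}^nv_k=-x^\circ$. For $1\le k\le n$,

$$
\gamma_k:=\langle v_k,x^\circ\rangle=\phi_k-\phi_{k+1}-(P_{p_k}-P_{p_{k+1}})=(P_{p_k}-P_{p_{k+1}})+\frac{P_{p_k}}Z>0 .
$$

Since $b_k$ is orthogonal to the other terms of $v_k$,

$$
\|v_k\|^2\le\frac{27P_{p_k}}\delta+2(P_{p_k}-P_{p_{k+1}})\le\max\Big\{\frac{27Z}\delta,2\Big\}\gamma_k\le\frac{\kappa-1}6\,\gamma_k . \tag{7}
$$

The last step uses $27Z/\delta=216\kappa/1400$ and $\kappa\ge16$.

*Step 3: the losses.* Let

$$
\psi_0(x)=\langle v_0,x\rangle,\qquad\psi_k(x)=\frac1{\gamma_k}\Big(\langle v_k,x\rangle-\frac{\gamma_k}2\Big)_+^2\quad(1\le k\le n).
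$$

These functions are convex, and $\nabla\psi_k(x^\circ)=v_k$. Divide the clients into groups $0$ and $1$ of sizes $N_0,N_1\ge N/3$. In block $m$, a client $i$ of group $\iota$ receives the noiseless loss

$$
F_m^i(x)=\frac\mu2\|x\|^2+\frac{\mu N}{N_\iota}\sum_{k\equiv\iota\ (\mathrm{mod}\ 2)}\psi_k(x).
$$

This loss is $\mu$-strongly convex. The vectors $v_k$ of one parity are mutually orthogonal, so (7) bounds its smoothness by

$$
\mu+6\mu\max_{k\ge1}\frac{\|v_k\|^2}{\gamma_k}\le L.
$$

Moreover, $\nabla F_m(x^\circ)=\mu x^\circ+\mu\sum_kv_k=0$. Carrying out this construction for every block gives $x^*=x^\circ$ and

$$
F_m(y)-F_m(x^*)\ge\frac\mu2\|y-x^*\|^2\quad\text{for all }m\text{ and }y. \tag{8}
$$

*Step 4: one direction per round.* Fix the algorithm's random seed. Consider a *truncated run* in which, during round $r=p_k$ of a block, that block's terms $\psi_l$ with $l\ge k$ are deleted from the replies. By induction on $r$, everything seen through round $r$ is a function of $e_1,\dots,e_r$. Within round $r$, there are two kinds of client.

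- A client whose group has the parity of $k$ retains only terms with $l\le k-2$. Its queries depend only on $e_1,\dots,e_{r-1}$. Its deleted vectors $v_l$ involve only $e_j$ with $j\ge r$.
- Any other client has queries that depend only on $e_1,\dots,e_r$. Its deleted vectors have $l\ge k+1$, so they involve only $e_j$ with $j\ge r+1$.

In either case there is a $t\le R$ such that the query $x$ is determined by $e_1,\dots,e_t$, while each deleted $v_l$ is a fixed linear combination of later frame vectors. Given $e_1,\dots,e_t$, the vector $v_l$ is uniform on a sphere in their orthogonal complement. Therefore

$$
\Pr\big(\langle v_l,x\rangle>\gamma_l/2\big)\le\frac{4\|v_l\|^2B^2}{\gamma_l^2(d-R)} .
$$

The numbers $\|v_l\|$ and $\gamma_l$, and the bound on the number of queries, do not depend on $d$. For large $d$, a union bound shows that with probability at least $3/4$, every deleted term has zero value and gradient at the corresponding query. On this event, induction over the queries shows that the true and truncated runs coincide.

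The truncated output for block $m$ is determined by $e_1,\dots,e_R$. By symmetry, its inner product with $e_{R+1}$ is nonpositive with probability at least $1/2$. Hence, with probability at least $1/4$, the true output satisfies

$$
\|y_m-x^*\|^2\ge\pi_{R+1}=B^2q^R\ge B^2e^{-\delta R}.
$$

By (8), the error averaged over the seed and the frame is at least $\mu B^2e^{-\delta R}/8$. Some fixed frame therefore has at least this expected error. ∎

**Proof of Lemma 6.** This is the classical two-point argument. Assume $\sigma>0$ and let $\epsilon=\sigma/(2\sqrt{NT})$. In every block and at every client, take

$$
f(x,\xi)=\frac\mu2\|x\|^2-\xi x_1,\qquad\xi\sim\mathcal N(\theta,\sigma^2),\qquad\theta\in\{-\epsilon,\epsilon\}.
$$

The two laws of all $NT$ samples have Kullback–Leibler divergence $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For a uniformly random sign of $\theta$, each predictor thus satisfies $\theta(y_m)_1\le0$ with probability at least $1/4$.

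On that event $F_m(y_m)\ge0$, whereas $F(x^*)\le-\frac\epsilon2\min\{B,\epsilon/\mu\}$. All blocks are identical, so the excess loss is always nonnegative. One of the two signs therefore gives $\mathrm{Err}\ge\frac\epsilon8\min\{B,\epsilon/\mu\}\ge\mathcal S/32$. ∎

## D. Proof of Proposition 1

We use the change-of-measure argument of Brown & Low (1996). Let $f(x,\xi)=\frac\mu2x^2-\xi x$, with $\xi\sim\mathcal N(\mu\theta_m,\sigma^2)$ in block $m$. Put $v=M\sigma^2/(\mu^2NT)$.

When every $\theta_m$ is zero, the hypothesis gives a block $m$ with $\mathbb E_0u_m^2\le2c_0v/M$. Change only that block's parameter, to $\theta=\sqrt{(v\ln M)/2}\le B$. The block supplies $NT/M$ samples, so the likelihood ratio has second moment $e^{\theta^2/v}=\sqrt M$ under the original law. By the Cauchy–Schwarz inequality,

$$
(\mathbb E_\theta u_m)^2\le\frac{2c_0v}{\sqrt M}\le\frac{v\ln M}8=\frac{\theta^2}4 .
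$$

On the changed instance, it follows that

$$
\mathbb E_\theta F_m(u_m)-F_m(x_m^*)=\frac\mu2\,\mathbb E_\theta(u_m-\theta)^2\ge\frac{\mu\theta^2}8=\frac{M\sigma^2\ln M}{16\mu NT}.\qquad∎
$$
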